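# A Polynomial Time Interior Point Method in Function Space for Scalar Multiobjective H₂/H∞ Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of an H₂ cost under an arbitrary number of H∞ constraints. The unknown and the channels are scalar, and the data are rational functions without poles on the unit circle. The coefficients of the unknown are assumed to have no zeros there. For feasible problems, a short-step method following a weighted central path computes a rational function that is ε-optimal and violates the constraints by at most ε. The number of Newton steps, the degree of the result, and the total number of bit operations are polynomial in the input length and log(1/ε). Neither strict complementarity nor a constraint qualification is required.

**Keywords:** interior point methods in function space, multiobjective control, multidisk problem, complexity

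**MSC (2020):** 90C51, 93B36, 30E25, 68Q25

## 1 Introduction

Weiser [19] proved linear convergence of a pathfollowing method applied directly to an infinite dimensional control problem. His theorem covers control constraints under regularity and second order conditions, and it presumes that linear operator equations are solved exactly. Later function space methods admit state constraints [1, 12, 18]. The analogy with linear programming suggests a stronger goal: a polynomial time algorithm, with the cost of discretization included and with no hidden constants depending on the instance.

We reach this goal for a classical problem of control in the frequency domain. For a plant with one control input and one measurement, every closed loop channel is an affine function of a scalar Youla parameter $f\in H^\infty$. Bounds on several channels are therefore pointwise constraints on $f$ along the unit circle. The solution is in general not rational [15]. Existing methods are of three types.

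- *Conservative reformulations* replace the cost by an upper bound and lead to Riccati equations or finite dimensional convex programs [3, 11]. They do not approximate the true optimum.
- *Expansions in a fixed basis* give convergent sequences of convex programs [4, 17]. The required basis size depends on the smoothness of the solution, which can be singular at unknown frequencies where the active constraint changes.
- *Newton and primal-dual methods in function space* were developed by Helton, Merino and their collaborators [10]. Their analysis is local and meets degeneracies when several constraints are present [6].

To our knowledge, no algorithm polynomial in $\log(1/\epsilon)$ was known for this problem, nor was such a bound on the order of an $\epsilon$-optimal controller. Theorem 4.3 provides both, uniformly in the plant and in the number of constraints, under the assumptions of Section 2. The exponents are large and we do not track them. Matrix valued unknowns are not covered.

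The method concentrates the barrier weight near frequencies at which the iterate varies rapidly. Section 3 shows that one accurate central point has only polynomially many thin layers, and that every weighted central point is regular away from these layers. Section 4 turns this into an algorithm.

Several ideas have precedents: reweighting the central path [13], clustering poles at singularities [8, 16], reflecting extremal discs [14], winding number arguments for sets fibered over the circle [7], bounding boundary length by area [9], and approximating algebraic functions on graded partitions [20].

**Notation.** We write $z=e^{it}$, so that the unit disc corresponds to $\operatorname{Im}t>0$. A dot denotes $d/dt$, and $u^\#(t)=\overline{u(\bar t)}$. Integrals without a domain are over $[0,2\pi]$, and sums over $j$ without limits run from $1$ to $k$.

Let $L$ be the binary input length plus $\log(1/\epsilon)$. The symbol $\mathsf P$ stands for a polynomial in $L$ with absolute coefficients and may change between occurrences. In a conclusion, it may depend on the polynomials in the hypotheses. The letters $c,C$ denote positive absolute constants.

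## 2 Problem Setting

With $E_j=T_j+U_jf$ and $k\ge1$, we consider

$$\min_{f\in H^\infty} J(f)=\int|E_0|^2\quad\text{subject to}\quad |E_j|\le1\ \text{ a.e.},\quad j=1,\dots,k. \tag{1}$$

The $T_j$ and $U_j$ are rational functions of $z$, given by complete lists of their rational coefficients. We assume that they have no poles on the unit circle, that the $U_j$ have no zeros there, and that (1) is feasible. By weak compactness the minimum $J^*$ is attained. Let $0<\epsilon<1$.

By root separation bounds [2], all zeros and poles of the $U_j$ and all poles of the $T_j$ have distance at least $2^{-\mathsf P}$ from the circle. Reflect those outside into the disc. Let $A_0$ consist of the origin and sufficiently accurate approximations of these points, and put $h_0(t)=\min_{a\in A_0}|z-a|$.

Fix $M=2^{\mathsf P}\ge\max(1,J^*/\epsilon)$. For $2^{-\mathsf P}\le\mu\le2^{\mathsf P}$ define

$$\beta=1+\epsilon+\mu/M,\qquad s_j=\beta-E_jE_j^\#,\qquad \Psi(f)=J(f)-\sum_j\int\theta\log s_j .$$

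We use two kinds of weights $\theta$, each with a length scale $h$. The *constant weight* is $\theta=\mu/(2\pi k)$, with $h=h_0$. A *charge weight* is

$$\theta=\frac\mu W\sum_{a\in A}\frac1{|z-a|},\qquad h=\min_{a\in A}|z-a|. \tag{2}$$

Here $A$ consists of $A_0$ and $N$ further points, all of modulus at most $1-\ell$. The numbers $N\le\mathsf P$ and $\ell=2^{-\mathsf P}$ are fixed after Theorem 3.5. We take $W=Ck|A|\log(2/\ell)$. Then $k\int\theta\le\mu$ for both kinds, and charge weights satisfy $\theta h\ge\mu/W$.

Put $\delta=ck^{-3}$ with $c$ small. There is $P_0\le\mathsf P$ such that on each complex disc $|t-t_0|\le h_0(t_0)/P_0$ with real center, the $T_j$ are bounded by $2^{\mathsf P}$ and $|U_j/U_j(t_0)-1|\le\delta$. Likewise, $\theta$ is holomorphic with $|\theta/\theta(t_0)-1|\le\delta$ on $|t-t_0|\le h(t_0)/P_0$.

We need four elementary estimates.

**Lemma 2.1.** *Let $n\ge1$ and $B>0$. All functions are holomorphic in the indicated domains and continuous up to the boundary.*

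(a) *If $|u|\le e^nB$ in a half-disc of radius $r$ and $|u|\le B$ on its diameter, then $|u|\le2B$ in the concentric half-disc of radius $cr/n$.*

(b) *If $|u|\le e^nB$ for $|t|\le r$ and the mean of $|u|^2$ on $[-r,r]$ is at most $B^2$, then $|u(0)|\le CnB$.*

(c) *If $|u_1u_2|\le B$ and $\sup|u_1|\sup|u_2|\le e^nB$ on $|t|\le r$, then $|u_1(t)u_2(0)|\le eB$ for $|t|\le r/(2n)$.*

(d) *If $|u|\le e^nB$ on the base of the rectangle $[-r,r]\times[0,r/n]$ and $|u|\le B$ on its other sides, then $\int_{-r}^r|u|\le Cn\,(rB+\int_{-r}^r|\operatorname{Re}u|)$.*

*Proof.* Part (a) is the two constants theorem. For (b), approximate $u$ within $B$ on $[-r/2,r/2]$ by a Taylor polynomial of degree $Cn$, and expand it in Legendre polynomials.

For (c), the functions $\log(\sup|u_i|/|u_i|)$ are nonnegative and superharmonic. At the given points they are at least $1-1/n$ times their boundary means. These means sum to at least $\log(\sup|u_1|\sup|u_2|/B)$.

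For (d), let $r=1$. Cauchy's formula at $t$ and $\bar t$ writes $u$ as $\frac1{\pi i}\int_{-1}^1\frac{\operatorname{Re}u(x)}{x-t}dx$ plus terms of $L^1$ norm at most $CnB$. The Hilbert transform has norm at most $Cn$ on $L^{1+1/n}$, and $\|\operatorname{Re}u\|_{1+1/n}\le C(B+\|\operatorname{Re}u\|_1)$. □

## 3 The central path

We call a minimizer of $\Psi$ a *central point*. To it we attach

$$\eta_j=\frac\theta{s_j},\qquad p=U_0\bar E_0+\sum_j\eta_jU_j\bar E_j,\qquad \omega=|U_0|^2+\sum_j\eta_j|U_j|^2. \tag{3}$$

### 3.1 Existence and convergence

**Theorem 3.1.** *For each $\mu$ and each weight there is a unique central point $f$. Both $f$ and $p$ are continuous on the closed disc and holomorphic inside, and $p$ vanishes at $z=0$. Moreover,*

$$J(f)\le J^*+\mu,\qquad \sum_j\int\eta_j\le M, \tag{4}$$

*and $\|f\|_\infty$, $\|\dot f\|_2$, $\|p\|_\infty$, $\|1/s_j\|_\infty$ are at most $2^{\mathsf P}$.*

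*Proof.* The Fejér means $f_n^*$ of a solution of (1) satisfy $|E_j|\le1+o(1)$ uniformly and $J(f^*_n)\to J^*$. For large $n$, minimize $\Psi$ over the compact set of polynomials of degree at most $n$ with $s_j\ge0$. The directional derivative towards $f_n^*$ shows that $1/s_j$ is integrable at the minimizer $f$. Since $s_j$ is smooth, it has no zeros.

Hence $\int pv=0$ for all polynomials $v$ of degree at most $n$, and

$$J(f+v)-J(f)+\sum_j\int\eta_j\big(s_j(f)-s_j(f+v)\big)=\int\omega|v|^2. \tag{5}$$

Taking $f+v=f_n^*$ gives $J(f)+(\epsilon+\mu/M-o(1))\sum_j\int\eta_j\le J^*+\mu+o(1)$. This is (4) up to $o(1)$. The first constraint bounds $\|f\|_\infty$.

Put $c_j=-T_j/U_j$, $e_j=f-c_j$, $w_0=|U_0|^2$, and, for $j\ge1$, $w_j=\eta_j|U_j|^2$, $R_j=\beta/|U_j|^2$, $x_j=s_j/|U_j|^2$. Integrating $\operatorname{Re}\int p\ddot f=0$ by parts yields

$$\int\Big(2\sum_{j=0}^kw_j|\dot e_j|^2-\sum_j\dot w_j\dot x_j\Big)=\int\Big(\ddot w_0|e_0|^2+\sum_jw_j\ddot R_j+2\sum_{j=0}^kw_j\operatorname{Re}\ddot c_j\bar e_j\Big).$$

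The right side is at most $2^{\mathsf P}$. Since $w_jx_j=\theta$, we have $-\dot w_j\dot x_j\ge\frac\theta2(\dot x_j/x_j)^2-\dot\theta^2/(2\theta)$. Thus the derivatives of $f$ and $\log s_j$ have $L^2$ norm at most $2^{\mathsf P}$. Together with the bound on $\int\eta_j$, this gives $s_j\ge2^{-\mathsf P}$.

As $n\to\infty$, a subsequence converges uniformly. Its limit satisfies $\int pv=0$ for all $v\in H^\infty$ and is the unique minimizer by strict convexity. □

To compare $f$ with a second function $f^0$, whose quantities carry the superscript $0$, we write

$$g=f-f^0,\qquad \nu_j=U_j\bar E_j^0,\qquad X_j=s_j+s_j^0+|U_jg|^2=2s_j^0+\beta-\beta^0-2\operatorname{Re}\nu_jg. \tag{6}$$

**Lemma 3.2.** *Let $f,f^0$ be central points, possibly for different weights, with $\mu^0\le2\mu$. Put $q=p-p^0$ and*

$$\Sigma=|U_0g|^2+\sum_j(\eta_j+\eta_j^0)(X_j+|\beta-\beta^0|).$$

*Then $\int\Sigma\le C\mu$, and $|gq|\le C\mu/(1-|z|)$ in the disc.*

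*Proof.* From

$$q=\sum_j(\eta_j-\eta_j^0)\nu_j+\omega\bar g \tag{7}$$

and (6) we obtain

$$2\operatorname{Re}gq=2|U_0g|^2+\sum_j(\eta_j+\eta_j^0)X_j-2k(\theta+\theta^0)+(\beta-\beta^0)\sum_j(\eta_j-\eta_j^0).$$

The left side has integral zero. By (4), the last two terms have $L^1$ norm at most $C\mu$. This bounds $\int\Sigma$ and $\int|\operatorname{Re}gq|$. Since $gq$ vanishes at $z=0$, the Schwarz integral formula gives the second claim. □

### 3.2 Analytic continuation

A function $f\in H^\infty$ is called *$r$-regular* at a real point $t_0$ if $r\le h_0(t_0)/P_0$, $s_j(t_0)>0$, and $f$ extends holomorphically to $|t-t_0|\le r$ with

$$|s_j/s_j(t_0)-1|\le\tfrac12,\qquad|E_j|\le2\sqrt\beta\qquad(j\ge1).$$

In that case the indicator

$$D=\max_{j\ge1}\big(|\dot s_j|/s_j+|\dot E_j|/\sqrt\beta\big)$$

satisfies $D(t_0)\le3/r$. For central points there is a converse.

**Lemma 3.3.** *Let $f$ be central and $r\le h(t_0)/P_0$. Suppose that $|s_j/s_j(t_0)-1|\le\delta$ and $|E_j-E_j(t_0)|\le\delta\sqrt\beta$ on $[t_0-r,t_0+r]$ for $j\ge1$. Then $f$ is $r/\mathsf P$-regular at $t_0$.*

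*Proof.* We solve (3) for $\bar f$. Replace $\bar f$ by a variable $v$ and put $F_j=T_j^\#+U_j^\#v$. Let $\lambda^2$ be the value at $t_0$ of $|U_0|^2/\theta+\sum_j\beta|U_j|^2/s_j^2$. Define

$$y_0=\frac{U_0F_0-p}{\theta\lambda},\qquad y_j=\frac{U_jF_j}{\lambda s_j(t_0)},\qquad y_{k+j}=\frac{\beta-E_jF_j}{s_j(t_0)}.$$

Equation (3) becomes $G(y):=y_0+\sum_jy_j/y_{k+j}=0$. We have $y=Y_0(t)+\lambda vB(t)$, where $Y_0$ and $B$ are holomorphic and bounded by $2^{\mathsf P}$ in the upper half-disc.

Let $y^*$ be the value at $t_0$ with $v=\bar f(t_0)$, and let $\Lambda$ be the derivative of $G$ at $y^*$. The entries of $\Lambda$ and $B(t_0)$ have modulus at most one, and $\Lambda B(t_0)=1$ by the choice of $\lambda$. On the real interval, with $v=\bar f$, we have componentwise $B=B(t_0)+O(\delta)$ and $y=y^*+O(k\delta)$, as well as $\Lambda(y-y^*)=O(k\delta)$.

By Lemma 2.1(a), the estimate for $B$ persists in a half-disc of radius $r/\mathsf P$. There, let $Y(t)$ be the point of the line $Y_0(t)+\mathbb CB(t)$ with $\Lambda Y=\Lambda y^*$. It is holomorphic in $t$ and equals $y^*+O(k\delta)$ on the diameter, hence also in a smaller half-disc.

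For $|\xi|\le c/k$ we now have $G(Y+\xi B)=\xi+O(k^2\delta+k|\xi|^2)$. Rouché's theorem gives a unique zero, holomorphic in $t$. The corresponding $v(t)$ has boundary values $\bar f$, so $v^\#$ continues $f$. The bound on $s_j$ follows from $s_j/s_j(t_0)=y_{k+j}$ and symmetry. The bound on $E_j$ follows from Lemma 2.1(a) after one more reduction of the radius. □

By Theorem 3.1, every central point is therefore $2^{-\mathsf P}$-regular everywhere. In particular, derivatives of bounded order of $f$, $p$ and $\log s_j$ are at most $2^{\mathsf P}$.

We record one more consequence of the proof. The minors $C_{ab}=y_aB_b-y_bB_a$ do not depend on $v$. Differentiate them at $t_0$ and contract with $\Lambda_b$. Since $\Lambda B=1$ and $\Lambda\dot y=0$, this expresses $\dot y$ through $\dot B$ and $\dot C$, and gives

$$D(t_0)\le Ck^2\max\big(|\dot B_a|,\ |\dot C_{ab}|,\ |\dot E_j|/\sqrt\beta\big)(t_0). \tag{8}$$

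For the constant weight, each of $B_a$, $C_{ab}$, $E_j/\sqrt\beta$ is a constant between $2^{-\mathsf P}$ and $2^{\mathsf P}$ times a member of a list $\mathcal U$ of $O(k^2)$ functions that does not depend on $t_0$. Each member is a polynomial of bounded degree in $(f,p)$, affine in $p$, whose coefficients are rational in $z$ of degree at most $\mathsf P$.

### 3.3 The number of layers

In this subsection, $f$ is the central point for the constant weight and $\mu=\epsilon/4$. Later we denote it by $f^\circ$.

We use the following standard facts [2]. In a bounded number of variables, a cylindrical algebraic decomposition has number of cells and degrees polynomial in the number and degrees of the given polynomials. By Bézout's theorem, the argument of a nonvanishing algebraic function of degree $\mathsf P$ changes by at most $\mathsf P$ along an interval. On each half of the circle we use the coordinate $x=\cos t$.

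**Lemma 3.4.** *Let $u\in\mathcal U$ and $|y|\le2^{\mathsf P}$, and suppose that $|u-y|\ge2^{-\mathsf P}$ on the circle. Then $u=y$ has at most $\mathsf P$ solutions in the disc.*

*Proof.* Since $u$ has at most $\mathsf P$ poles, it suffices to bound the winding number of $u-y$.

*Step 1: a one-sided bound.* Let $F$ be $f$ or $p$. Let $a$ be a continuous algebraic function of degree $\mathsf P$ on an arc, with $|a|\le2^{\mathsf P}$ and $|F-a|\ge2^{-\mathsf P}$. We claim that $\Delta\arg(F-a)\ge-\mathsf P$ along the arc.

Given $n\le\mathsf P$, cut the arc into $\mathsf P$ pieces on which the real and imaginary parts of $a$ are analytic and their $x$-derivatives of orders $n$ and $n+1$ do not change sign. An $n$-th difference then shows that $|a^{(n)}|\le2(2n/\varDelta)^n\sup|a|$ at distance $\varDelta$ from the ends of a piece. For $n$ large enough, geometric subdivision gives $\mathsf P$ intervals of two types.

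On the first type, $F$ is constant up to $\frac14\min|F-a|$, and Bézout's theorem applies. On the second, $a$ agrees to this accuracy with a polynomial $\tilde a$ of degree $n$ in $x$, bounded by $2^{\mathsf P}$ on $[-1,1]$. The closed curve $F-\tilde a$ has length at most $2^{\mathsf P}$. After adding a small constant to $\tilde a$, it therefore stays at distance $2^{-\mathsf P}$ from zero.

Factor $z^n(F-\tilde a)$ into a Blaschke product and an outer function. The argument of the first increases. The argument of the second is conjugate to a function bounded by $\mathsf P$ with Lipschitz constant $2^{\mathsf P}$, so it oscillates by at most $\mathsf P$. This proves the claim.

*Step 2: a two-sided bound.* Let $a$ be continuous and algebraic of degree $\mathsf P$ on an arc, with $|f-a|\ge2^{-\mathsf P}$. We claim that $|\Delta\arg(f-a)|\le\mathsf P$.

Put $s_*=\frac12\min_{j,t}s_j(f)$. After subdivision, either $s_j(a)\le s_*$ throughout for one $j$, or $s_j(a)\ge s_*$ throughout for all $j$. In the first case $|E_j(a)|>|E_j(f)|$. Then $\arg U_j(a-f)$ stays within $\pi/2$ of $\arg E_j(a)$, and Bézout's theorem applies.

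In the second case, let $b$ be the expression for $p$ in (3), evaluated at $a$. It is algebraic of degree $\mathsf P$ and bounded by $2^{\mathsf P}$. Convexity of the integrand of $\Psi$ gives

$$\operatorname{Re}\,(f-a)(p-b)\ge|U_0|^2|f-a|^2 .$$

Hence $|p-b|\ge2^{-\mathsf P}$ and $|\Delta\arg(f-a)+\Delta\arg(p-b)|\le\pi$. Both increments are at least $-\mathsf P$ by Step 1, so both are bounded.

*Step 3: reduction to Step 2.* Substitute (3) into $u-y$ and multiply by $\prod_js_j>0$. The result is $\mathcal G(t,f(t))$, where $\mathcal G(t,v)$ is a polynomial of degree $\mathsf P$ in $v,\bar v$. Subtracting a small generic constant preserves the winding number. By Sard's theor, it also makes the zeros of $\mathcal G(t,\cdot)$ nondegenerate for almost all $t$.

There are thus $\mathsf P$ open arcs, covering the circle up to their endpoints, over which the zeros form $\mathsf P$ disjoint algebraic branches $a_i(t)$ with indices $\iota_i=\pm1$. Along the graph of $f$ we have $|\mathcal G|\ge2^{-\mathsf P}$, and the gradient nearby is at most $2^{\mathsf P}$. Therefore $|f-a_i|\ge2^{-\mathsf P}$.

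Over each arc, $\arg\mathcal G-\sum_i\iota_i\arg(v-a_i)$ is single valued off the branches. Its increment between two points of the graph can be computed along a slightly perturbed straight segment in $(x,v)$, and is at most $\mathsf P$ by Bézout's theorem. Step 2 bounds the remaining terms. □

**Theorem 3.5.** *Given $\varepsilon_0=2^{-\mathsf P}$, there are $\ell=2^{-\mathsf P}$ and a set $S$ of at most $\mathsf P$ frequencies with the following properties. With $h^*(t)=\ell+\operatorname{dist}(t,S)$, the function $f^\circ$ is $h^*/\mathsf P$-regular everywhere, and*

$$|\dot u|\le\mathsf P\,(|u|+\varepsilon_0^2)/h^*\quad\text{for } u=\nu_j \text{ and } u=\operatorname{Im}(\nu_j\bar\nu_i),\quad 1\le i,j\le k, \tag{9}$$

*where $\nu_j=U_j\bar E_j^\circ$.*

*Proof.* Call $t_0$ a *peak* if $D\le2D(t_0)$ on the interval of radius $r=1/D(t_0)$ around it. Start at any $t$ with $D(t)\ge1$, and move to a violating point as long as there is one. Since $D$ doubles in each move, we reach a peak within distance $2/D(t)$, with $D(t_0)\ge D(t)$.

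Among the peaks with $r\le h_0/P_0$, select a maximal disjoint family of intervals, treating the dyadic classes of $r$ in increasing order. Let $S$ contain their centers and the arguments of the points of $A_0$. Then $D\le\mathsf P/\operatorname{dist}(\cdot,S)$.

We count the selected peaks. At each of them, Lemma 3.3 applies with radius $\delta r/4$. By (8), a multiple $\hat u$ of some $u\in\mathcal U$ has derivative at least $1/(\mathsf Pr)$ in modulus at $t_0$. By Lemma 2.1(a), $|\hat u|\le Ck$ on a disc of radius $r/\mathsf P$. Thus $\hat u$ is nearly affine on a smaller disc, and it maps the upper half of that disc onto a set containing a disc of radius $1/\mathsf P$.

Equip $\{|y|\le2^{\mathsf P}\}$ with the density $(|y|^2+\varepsilon_1^2)^{-1}$, where $\varepsilon_1=2^{-\mathsf P}$ is smaller than all ratios $|u/\hat u|$. The total measure is at most $\mathsf P$, and the image under $u$ of each of our half-discs has measure at least $1/\mathsf P$. This remains true after deleting a sufficiently thin neighborhood, of width $2^{-\mathsf P}$, of the boundary curve of $u$. The half-discs are disjoint, and by Lemma 3.4 each remaining value is taken at most $\mathsf P$ times. Hence $|S|\le\mathsf P$.

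Since also $D\le2^{\mathsf P}$, Lemma 3.3 gives the asserted regularity. Consequently there are $\mathsf P$ intervals covering the circle on which the functions in (9) agree with polynomials of degree $\mathsf P$ up to $\varepsilon_0^2$ in $C^1$. Add the real parts of the zeros of these polynomials to $S$. This gives (9) with $\operatorname{dist}(\cdot,S)$ in place of $h^*$. As $|\dot u|\le2^{\mathsf P}$, (9) follows for small $\ell=2^{-\mathsf P}$. □

We now fix $\varepsilon_0$ such that $\varepsilon_0M\|f-f^\circ\|_\infty\le\mu$ for every central point with $\mu\ge\epsilon/4$. The first constraint allows this independently of the weight. Take $\ell$ from Theorem 3.5, reduced if necessary so that $|a|\le1-\ell$ on $A_0$. Take $N\le\mathsf P$ with $N\ge|S|\log_2(1/\ell)$. The algorithm will not know $S$.

### 3.4 Regularity of weighted central points

For a central point $f$, a comparison function $f^0$, and an interval $I$, put

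$$\Gamma(I)=\int_I\Big(|U_0g|^2+\sum_j\eta_jX_j\Big)+\frac1{|I|}\sum_j\int_I\eta_j\int_IX_j .$$

The last term couples multipliers and slacks at different frequencies, and the duality gap alone does not control it. In this subsection, a prime denotes evaluation at $t+\tau$.

**Lemma 3.6.** *Let $f$ be central with $\mu\ge\epsilon/4$, and let $f^0=f^\circ$. Then $\Gamma(I)\le\mathsf P\mu$ for every interval $I$ centered at $t_0$ with $|I|\le h^*(t_0)/\mathsf P$.*

*Proof.* Let $t_0=0$, $r=h^*(0)/10$, $\phi(t)=\exp(-nt^2/r^2)$ with $n\le\mathsf P$ large, and $F=g'q$. Consider the rectangle $[-r,r]\times[0,r/n]$ and real $|\tau|\le r/\mathsf P$.

On the upper side, Lemmas 3.2 and 2.1(c) give $|\phi F|\le\mathsf P\mu/r$. On the vertical sides this holds because $\phi$ is exponentially small. Cauchy's theorem and Lemma 2.1(d) yield, with integrals over $[-r,r]$,

$$\Big|\int\phi F\Big|\le\mathsf P\mu,\qquad\int\phi|F|\le\mathsf P\Big(\mu+\int\phi|\operatorname{Re}F|\Big). \tag{10}$$

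Let $\alpha=\mathsf P|\tau|/r$, with $\mathsf P$ large enough to bound the relative variations in Theorem 3.5. We take $\tau$ so small that $\alpha\le c$. For real $t$ we construct $\tilde g\in\mathbb C$ with

$$|\tilde g-g'|\le C\alpha|g'|,\qquad|\operatorname{Re}\nu_j\tilde g-\operatorname{Re}\nu_j'g'|\le C\alpha|\operatorname{Re}\nu_j'g'|+C\varepsilon_0|g'|. \tag{11}$$

For indices with $|\nu_j'|<\varepsilon_0$, the second inequality follows from the first. If there are no others, take $\tilde g=g'$. Otherwise let $i$ minimize $|\operatorname{Re}\nu_j'g'|/|\nu_j'|$ among the others. Put $w=\nu_i'g'$, $\tilde g=w/\nu_i$, and $\rho=\nu_j/\nu_i$. The choice of $i$ gives

$$|\rho'||\operatorname{Re}w|\le|\operatorname{Re}\nu_j'g'|,\qquad\text{hence}\qquad|\operatorname{Im}\rho'\operatorname{Im}w|\le2|\operatorname{Re}\nu_j'g'|.$$

By (9), $|\rho-\rho'|\le C\alpha|\rho'|$ and $|\operatorname{Im}(\rho-\rho')|\le C\alpha(|\operatorname{Im}\rho'|+\varepsilon_0^2/|\nu_i'|^2)$. Inserting these bounds into $\operatorname{Re}(\rho-\rho')w$ proves (11).

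Let $\Xi=\sum_j\eta_jX_j'$. Since $s_j^0$, $\eta_j^0$ and $U_j$ vary by bounded factors between $t$ and $t+\tau$,

$$\sum_j(\eta_j+\eta_j^0)(s_j^0)'\le C\Sigma,\quad\sum_j\eta_j^0X_j'\le C\Sigma',\quad\omega|gg'|\le C\sqrt{\Sigma(\Sigma'+\Xi)}.$$

Multiply (7) by $g'$, replace $g'$ by $\tilde g$ in the sum, and use (11) and (6). We obtain

$$|2\operatorname{Re}F+\Xi|\le\tfrac12\Xi+C(\Sigma+\Sigma')+C\alpha|F|+C\varepsilon_0|g'|\sum_j(\eta_j+\eta_j^0).$$

The second and fourth terms on the right have integral at most $C\mu$. For $\alpha\le1/\mathsf P$, the second inequality in (10) gives $\int\phi|F|\le\mathsf P(\mu+\int\phi\,\Xi)$. The first then gives $\int\phi\,\Xi\le\mathsf P\mu$. Integration over $|\tau|\le|I|$ and Lemma 3.2 finish the proof. □

**Lemma 3.7.** *Let $f$ be central. Let $f^0$ be $r$-regular at $t_0$ with $\beta^0\le2^{\mathsf P}$, and put $I=[t_0-r,t_0+r]$.*

(a) *$\Gamma(I_1)\le\mathsf P\,\Gamma(I)$ for every interval $I_1$ centered at $t_0$ with $|I_1|\le r/\mathsf P$.*

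(b) *If $r\le h(t_0)/P_0$ and $\Gamma(I)\le\mathsf P\,\theta(t_0)r$, then $f$ is $r/\mathsf P$-regular at $t_0$.*

*Proof. Step 1: moving frames.* If $|E_j^0(t_0)|\ge\sqrt{\beta^0}/4$, let $u_j=(E_j^0/E_j^{0\#})^{1/2}$ be the phase of $E_j^0$. Otherwise let $u_j=1$. On a disc of radius $cr$, both $u_j$ and $1/u_j$ are holomorphic and bounded by $C$. Put $\tilde E_j=E_j/u_j$ and

$$Q_j=2\operatorname{Re}\big(\beta-\overline{\tilde E_j}\tilde E_j'\big)=s_j+s_j'+|\tilde E_j'-\tilde E_j|^2,\qquad m_j=\frac{U_ju_j'}{U_j'u_j}.$$

In both cases the squared increment of $E_j^0/u_j$ is at most $Cs_j^0$. Thus

$$Q_j\le C(X_j+X_j'),\qquad X_j'\le C(Q_j+X_j). \tag{12}$$

Rescale the disc of radius $cr$ to $|t|\le4$, and rescale $\Gamma$ accordingly.

*Step 2: an identity.* Let $\phi(t)=e^{-nt^2}$ with $n\le\mathsf P$ large. For $0<b\le1$ and $\alpha\in\{1,5/2\}$ define

$$K(\tau)=(b+i\tau)^{-\alpha}e^{-4in\tau-n\tau^2},\qquad\langle u\rangle=\int_{-1}^1K(\tau)u(\tau)\,d\tau .$$

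Integration by parts gives $|\langle u\rangle|\le\mathsf P\|u\|_{C^2}$, uniformly in $b$. We write $\simeq$ for equality up to $2^{\mathsf P}e^{-cn}$, where this $\mathsf P$ does not depend on $n$. Such errors are negligible compared with $\theta$ and $\Gamma(I)$.

If $u$ is holomorphic and bounded by $2^{\mathsf P}$ on $[-1,1]\times[-1,0]$, moving the contour to the other three sides gives $\langle u\rangle\simeq0$. Apply this to $mZ^\#$, where $Z$ is holomorphic above the axis, $m$ is holomorphic on both sides, and both are bounded by $2^{\mathsf P}$. We get

$$\langle mZ\rangle\simeq2\langle m\operatorname{Re}Z\rangle. \tag{13}$$

We also have

$$\Big\langle\int_{-1}^1\phi\,(p-\nu_0)\,g'\,dt\Big\rangle\simeq0. \tag{14}$$

Indeed, up to a negligible error in $C^2$, the inner integral is $\int_{-2}^2\phi(x-\tau)(p-\nu_0)(x-\tau)g(x)\,dx$. This is holomorphic for $\tau$ in the lower rectangle. There $|\phi|\le e^{n(\operatorname{Im}\tau)^2}$, so $|K\phi|\le e^{-n}$ on the shifted contour.

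Now insert $p-\nu_0=|U_0|^2\bar g+\sum_j\eta_jU_j\bar E_j$. Modulo functions of $\tau$ that are holomorphic on both sides, $U_j\bar E_jg'=m_j\overline{\tilde E_j}\tilde E_j'$. Thus (13) and (14) give

$$\int_{-1}^1\phi\,\Big\langle\sum_j\eta_jm_jQ_j+|U_0|^2|g'-g|^2\Big\rangle dt\simeq\Big\langle\int_{-1}^1\phi|U_0|^2|g'|^2dt\Big\rangle. \tag{15}$$

On the right, the substitution $x=t+\tau$ moves the $\tau$-derivatives onto $\phi|U_0|^2$. The right side is therefore at most $\mathsf P\,\Gamma(I)$ in modulus.

*Step 3: proof of (a).* Take $\alpha=1$ and $b=|I_1|$. Since $m_j=1+O(\tau)$, the real parts of $K$ and $Km_j$ are at least $b/(b^2+\tau^2)-\mathsf P$. By (15) and (12), the integral of $\sum_j\eta_jQ_j$ over $t,t+\tau\in I_1$ is at most $\mathsf Pb\,\Gamma(I)$. The second inequality in (12) gives (a).

*Step 4: proof of (b).* Write $\eta_jQ_j=\theta\,(2+\log(s_j'/s_j)+H_j)$, where

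$$H_j=\frac{s_j'}{s_j}-1-\log\frac{s_j'}{s_j}+\frac{|\tilde E_j'-\tilde E_j|^2}{s_j}\ge0,\qquad H_j=O(\tau^2).$$

The terms without $H_j$ contribute at most $\mathsf P\theta(t_0)$ to (15). This holds because $|\log s_j|\le\mathsf P$ and the derivatives can be moved onto $\phi\theta m_j$.

Take $\alpha=5/2$ and let $b\to0$. Since $\operatorname{Re}(i\tau)^{-5/2}=-|\tau|^{-5/2}/\sqrt2$, the real parts of $-K$ and $-Km_j$ are at least $c|\tau|^{-5/2}-\mathsf P$. Hence $\iint\phi H_j|\tau|^{-5/2}\le\mathsf P$.

The sum of $H_j$ and the same expression with its two points interchanged is at least $\log^2(s_j'/s_j)+|\tilde E_j'-\tilde E_j|^2/\beta$. Thus $\log s_j$ and $\tilde E_j/\sqrt\beta$ have $W^{3/4,2}$ seminorm at most $\mathsf P$ on $|t|\le1/n$. The Sobolev embedding into $C^{1/4}$ verifies the hypothesis of Lemma 3.3 with radius $r/\mathsf P$. □

**Theorem 3.8.** *Let $\mu_0=2^{\mathsf P}$ be sufficiently large. There are $R,R_1\le\mathsf P$ such that central points for charge weights and $\epsilon/4\le\mu\le\mu_0$ have the following properties.*

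1. *$hD\le R$ at every point where $h\le100h^*$.*
2. *If $\mu=\mu_0$, then $hD\le R$ everywhere.*
3. *If $f^0$ is such a central point with $h^0D^0\le3R$ everywhere, and if $h\le2h^0$ and $\mu^0/2\le\mu\le\mu^0$, then $f$ is $h/R_1$-regular everywhere.*

*Proof.* Recall that $\theta h\ge\mu/W$. The first claim follows from Lemmas 3.6 and 3.7(b) with $r=h/\mathsf P$.

For the second, compare with $f^0=0$ and $\beta^0=\beta$. For large $\mu_0$ this function is $h_0/P_0$-regular. We have $X_j\le C\beta\le C\mu/M$, so (4) gives $\Gamma(I)\le C\mu$. Lemma 3.7(b) applies again.

For the third, $f^0$ is $h^0/\mathsf P$-regular by Lemma 3.3. On the corresponding interval $I$, the functions $s_j^0$ and $\eta_j^0$ vary by bounded factors. Lemma 3.2 therefore gives

$$\Gamma(I)\le C\mu+C\mu^2/(\theta^0(t_0)|I|)\le\mathsf P\mu.$$

Lemma 3.7(a) transfers this bound to a concentric interval of length $h/\mathsf P$, however small $h/h^0$ is. There we apply Lemma 3.7(b). □

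Part 3 controls the path between two tests of the indicator. Part 1 will bound the number of failed tests.

## 4 A short-step pathfollowing method

Fix a net of Gaussian rational points outside the closed unit disc, with a bounded number of points in each dyadic Whitney box. We require every $z$ with $1<|z|<2$ to lie within $(|z|-1)/20$ of the net.

A trial space $V$ is spanned by the functions $(z-\zeta)^{-i}$, $1\le i\le d$, for certain net points $\zeta$. It is *adapted* to $h$ if it uses all $\zeta$ with $|\zeta|-1\ge h(\arg\zeta)/(10R_1)$ and none with $|\zeta|-1<h(\arg\zeta)/(40R_1)$. Its dimension is then at most $\mathsf Pd$.

With $E_j$ and $s_j$ evaluated at a central point $f_c$, define

$$\|v\|^2=\mu^{-1}\partial^2\Psi(f_c)[v,v],\qquad[v]=\max_{t,\,j\ge1}\Big(\frac{|U_jv|}{\sqrt{s_j}}+\frac{|\operatorname{Re}\bar E_jU_jv|}{s_j}\Big).$$

**Lemma 4.1.** *Let $f_c$ be central for a charge weight and $h/R_1$-regular everywhere. Let $V$ be adapted, with $d\le\mathsf P$. Then $f_c$ has uniform distance at most $2^{\mathsf P-d}$ from $V$, where this $\mathsf P$ is independent of $d$. Moreover, for some $\kappa\le\mathsf P$,*

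$$[v]\le\kappa\|v\|\quad(v\in V),\qquad s_j\ge\mu/(\kappa M). \tag{16}$$

*Proof.* Represent $f_c$ by its Cauchy integral over the curve at depth $h/(2R_1)$ below the real $t$-axis. For $w$ on the image of this curve in the $z$-plane, expand $1/(w-z)$ in negative powers of $z-\zeta$, where $\zeta$ is the nearest net point. The series has ratio below $1/2$ for $|z|\le1$. Truncation proves the first claim.

The $L^2$ Gram matrix of the basis of $V$ is $2\pi$ times a nonsingular Gaussian rational matrix of polynomial encoding length. Its eigenvalues are thus at least $2^{-\mathsf P}$. Hence $|v|\le2^{\mathsf P}\|v\|$ on complex discs of radius $h/\mathsf P$.

On the diameters of these discs, the holomorphic functions $U_jv/\sqrt{s_j}$ and $(E_j^\#U_jv+E_jU_j^\#v^\#)/s_j$ have mean square at most $\mathsf P\mu\|v\|^2/(\theta h)\le\mathsf P\|v\|^2$. Lemma 2.1(b) gives the first part of (16). The second follows from regularity and $\int\theta/s_j\le M$. □

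**Algorithm 4.2.**

- initialize $\mu=\mu_0$, $f=0$, and $A=A_0$ together with $N$ spare charges at the origin
- choose $\sigma=1-1/\mathsf P$ sufficiently close to one
- while $\mu>\epsilon/2$
  - evaluate $hD$ for the current $f$ on a grid of local spacing $h/\mathsf P$
  - if $hD>2R$ at a grid point $t$, move one spare charge $a$ radially to $(1-\ell)e^{it}$, in steps $1-|a|\leftarrow\sigma(1-|a|)$
  - otherwise halve $\mu$, in steps $\mu\leftarrow\sigma\mu$
  - after each of these steps, add to $V$ the poles required by the new $h$, and compute one Newton step for $\Psi$ on $V$

The last step of each move or halving is shortened as needed.

**Theorem 4.3.** *Under the assumptions of Section 2, Algorithm 4.2 terminates after $\mathsf P$ Newton steps and can be implemented with $\mathsf P$ bit operations. It returns a rational $f\in H^\infty$ of degree at most $\mathsf P$ with*

$$J(f)\le J^*+\epsilon,\qquad\|T_j+U_jf\|_\infty\le1+\epsilon\quad(j=1,\dots,k).$$

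*Proof.* We first examine a single step, assuming that the central points $f_c$ involved are $h/R_1$-regular. Moving a charge outward at most doubles its distance to any point of the circle. Thus $h$ is at most twice any earlier $h$, and the enlarged $V$ is adapted both before and after the step.

By (16), on the ball of radius $c/\kappa$ in $V$ around the approximant from Lemma 4.1, all slacks are within a factor two of those of $f_c$. Differentiating the barrier gives, on this ball,

$$\big|(\partial^2\Psi(f_1)-\partial^2\Psi(f_2))[v,v]\big|\le C\kappa\mu\,\|f_1-f_2\|\,\|v\|^2. \tag{17}$$

The gradient at the approximant is at most $2^{\mathsf P-d}$. For $d$ large, the minimizer $\hat f$ of $\Psi$ on $V$ is therefore exponentially close to $f_c$, and enlarging $V$ changes it negligibly. By (17), a Newton step satisfies $\|f^+-\hat f\|\le C\kappa\|f-\hat f\|^2$.

A parameter step changes $\theta$ by a relative amount $O(1-\sigma)$. By (16), it changes the slacks by a relative amount $O(\kappa(1-\sigma))$. Since $k\int\theta\le\mu$, the Cauchy–Schwarz inequality bounds the change of $\mu^{-1}\partial\Psi$ by $C\kappa(1-\sigma)$ in the dual norm. By strong convexity, $\hat f$ moves by at most $C\kappa(1-\sigma)$, and the old and new norms are uniformly equivalent. Thus the invariant

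$$\|f-\hat f\|\le\varrho \tag{18}$$

is preserved if $\varrho=1/\mathsf P\le c/\kappa$ and $1-\sigma=c\varrho/\kappa$.

The invariant holds initially. For $\mu=\mu_0$, the gradient of $\Psi$ at zero is bounded by $2^{\mathsf P}$ independently of $\mu_0$. By strong convexity of $J$, the same is true of $\|f_c\|_2$. Using (16), we find that $\|f_c\|^2\le2^{\mathsf P}\kappa^2/\mu_0$. Since $\kappa$ and $1/\varrho$ are polynomial in $L$ and $\log\mu_0$, a sufficiently large $\mu_0=2^{\mathsf P}$ gives (18).

Next we examine the test. By (16) and (18), the functions $s_j(f)/s_j(f_c)-1$ and $(E_j(f)-E_j(f_c))/\sqrt\beta$ are $O(\kappa\varrho)$ on the real axis. By Lemma 2.1(a) and Cauchy's estimate, their derivatives are at most $\mathsf P\varrho/h$. Also, $hD$ for $f_c$ has local Lipschitz constant $\mathsf P/h$. For small $\varrho$ and a fine enough grid, we conclude:

- a passed test implies $hD\le3R$ everywhere for $f_c$;
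- a failed test at $t$ implies $h(t)D(t)>R$ for $f_c$.

The first test is passed by Theorem 3.8(2). Theorem 3.8(3), applied to the central point of the most recent passed test, shows that all subsequent central points are $h/R_1$-regular. This justifies our assumption by induction.

We now count the failures. A failure at $t$ implies $h(t)>100h^*(t)$ by Theorem 3.8(1). Let $x\in S$ be nearest to $t$. Since $h$ is $1$-Lipschitz, $h(x)>99h^*(t)$ before the move. Afterwards,

$$h(x)\le\ell+|t-x|=h^*(t).$$

From test to test, $h$ is nonincreasing and lies in $[\ell,1]$. Hence there are at most $|S|\log_2(1/\ell)\le N$ failures in the entire run. The number of halvings is at most $\mathsf P$, and $\mu$ stays above $\epsilon/4$. Each move or halving takes $\mathsf P$ steps.

At termination, $|E_j|^2<\beta\le1+2\epsilon$. Identity (5) at $f_c$ and (18) give $J(f)\le J(f_c)+C\kappa\varrho\mu\le J^*+2\mu\le J^*+\epsilon$. The degree of $f$ is at most $\dim V$.

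Finally, the integrands in each Newton system are holomorphic and bounded by $2^{\mathsf P}$ on discs of known radius $h/\mathsf P$. Gauss quadrature on $\mathsf P$ intervals evaluates the entries to any polynomial number of bits in polynomial time. The matrices have dimension $\mathsf P$ and condition number $2^{\mathsf P}$. Rounding to $\mathsf P$ bits therefore preserves (18) and both implications of the test. □

Since the data are real, replacing $f(z)$ by $\frac12(f(z)+\overline{f(\bar z)})$ gives a real rational Youla parameter with the same bounds and at most twice the degree.

**Corollary 4.4.** *Let $T_j,U_j$, $j=1,\dots,k$, be scalar rational functions with rational coefficients and no poles on the unit circle, and let the $U_j$ have no zeros there. Then the multidisk value*

$$\gamma^*=\min_{f\in H^\infty}\max_j\|T_j+U_jf\|_\infty$$

*can be computed within $\epsilon$, together with a rational $f$ attaining it within $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$.*

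*Proof.* For a trial level $\gamma\ge\epsilon/4$, divide the data by $\gamma$ and take $T_0=0$, $U_0=1$. Run Algorithm 4.2 with tolerance $\epsilon'$, and stop it when it exceeds its time bound. Check the constraints on any output by Sturm sequences. The check succeeds if $\gamma\ge\gamma^*$, and success certifies $\gamma^*\le(1+\epsilon')\gamma$. Since $\gamma^*\le\max_j\|T_j\|_\infty\le2^{\mathsf P}$, bisection with $\epsilon'=2^{-\mathsf P}$ gives the result. □
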